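\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\leb}{\mathfrak L}
\newcommand{\cc}{\mathfrak c}
\newcommand{\C}{\mathsf C}
\newcommand{\M}{\mathsf M}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Optimal transport from Poisson to Poisson]{Optimal transport from Poisson to Poisson:\\ the exact cost in dimensions two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the limiting constant of the random Euclidean assignment problem with quadratic cost in dimension three. It equals $\pi^{-2/3}\lambda_*\approx0.66252$, where $\lambda_*$ is the largest real zero of an explicit entire function. In the plane, matching a Poisson process of intensity $\beta<1$ into an independent one of intensity $1$ costs exactly $-\frac1\pi\log(1-\beta)$ per unit area.

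Both results come from two exact identities. The expected cost of a matching equals that of a semicoupling between the Lebesgue measure and points with exponential masses. The cost of this semicoupling in $\R^d$ is, in turn, a free energy in $\R^{d-2}$.
\end{abstract}

\maketitle

\section{Introduction and statement of main results}

(a) Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent uniform points in $[0,1]^d$. The \emph{random Euclidean assignment problem} asks for the behavior of
\[
M_n:=\E\Bigl[\min_{\sigma}\sum_{i=1}^n|X_i-Y_{\sigma(i)}|^2\Bigr],
\]
where $\sigma$ runs through all permutations. For $d\ge3$, Goldman and Trevisan \cite{GT} proved that
\begin{equation}\label{gamma}
\gamma_d:=\lim_{n\to\infty}n^{2/d-1}M_n
\end{equation}
exists in $(0,\infty)$. Its counterpart in infinite volume is the \emph{asymptotic mean transportation cost} of Huesmann and Sturm \cite{HS}. Such constants are produced by sub- or superadditivity, which says nothing about their values. As far as we know, no exact value of $\gamma_d$ has been proved or conjectured for any $d\ge3$.

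In this article we show that the semicoupling problem of \cite{HS} becomes exactly solvable once the Poisson points are given exponential masses, and that this version of it is equivalent in mean to the assignment problem.

\medskip
(b) For $\lambda\in\mathbb C$ put
\[
\mathcal D(\lambda):=1+\sum_{n=1}^\infty(-2)^n\int_{a_1<b_1<\dots<a_n<b_n}\ \prod_{i=1}^n(b_i-a_i)\,e^{-(b_i^3-a_i^3)/3-\lambda(b_i-a_i)}\,da_i\,db_i .
\]
The series defines an entire function; see Section \ref{s:eigen}. The following is our main result.

\begin{theorem}\label{t:three}
The function $\mathcal D$ has a largest real zero $\lambda_*$, and
\[
\gamma_3=\pi^{-2/3}\lambda_*.
\]
\end{theorem}

A numerical evaluation (Remark \ref{r:num}) gives $\lambda_*\approx1.42112$ and $\gamma_3\approx0.66252$. The simulations of Caracciolo, Lucibello, Parisi and Sicuro \cite{CLPS}, performed on the torus, gave $0.66251(2)$.

\medskip
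(c) We work with the cost functions $c_S(x,y):=|x-y|^2\wedge S$, where $S\in(0,\infty]$. A finite $S$ amounts to the option of leaving a point unmatched at the price $S$. Following \cite{HS}, a \emph{semicoupling} of the Lebesgue measure $\leb$ and a measure $\mu$ is a measure on $\R^d\times\R^d$ with first marginal at most $\leb$ and second marginal $\mu$. For finite $\mu$ let
\[
\C_S(\mu):=\inf\Bigl\{\int c_S\,dq:\ q\text{ is a semicoupling of $\leb$ and $\mu$}\Bigr\}.
\]
Let $\Xi$ be a Poisson process of intensity $\beta>0$, and let $\mu_\beta:=\sum_{x\in\Xi}m_x\delta_x$, where the masses $m_x$ are independent and exponential with mean $1$. With $Q_L:=[0,L)^d$, define
\begin{equation}\label{cdef}
\cc_d(\beta,S):=\lim_{L\to\infty}L^{-d}\,\E\bigl[\C_S(1_{Q_L}\mu_\beta)\bigr].
\end{equation}

For a finite set $\mathbf x$ and a locally finite set $\Upsilon$, let $\M_S(\mathbf x;\Upsilon)$ be the minimum of $\sum_{x\in\mathbf x}c_S(x,\sigma(x))$ over all injections $\sigma:\mathbf x\to\Upsilon$.

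\begin{theorem}\label{t:match}
\textup{(i)} Let $\Upsilon$ be a Poisson process of unit intensity, and let $m_1,\dots,m_k$ be independent exponential variables with mean $1$. For every set $\mathbf x=\{x_1,\dots,x_k\}\subset\R^d$ and every $S\in(0,\infty]$,
\[
\E\bigl[\M_S(\mathbf x;\Upsilon)\bigr]=\E\Bigl[\C_S\Bigl(\sum_{i=1}^km_i\delta_{x_i}\Bigr)\Bigr].
\]
In particular, $\cc_d(\beta,S)=\lim_LL^{-d}\,\E[\M_S(\Xi\cap Q_L;\Upsilon)]$ if $\Xi$ and $\Upsilon$ are independent.

\textup{(ii)} For $d\ge3$ we have $\gamma_d=\cc_d(1,\infty)$.
\end{theorem}

Thus $\cc_d(\beta,S)$ is the cost per unit volume of matching one Poisson process into another.

\medskip
(d) In the plane this cost is an elementary function.

\begin{theorem}\label{t:plane}
For $S<\infty$ and $\beta\ne1$,
\[
\cc_2(\beta,S)=\frac1\pi\log\frac{1-\beta e^{-\pi(1-\beta)S}}{1-\beta},\qquad\text{and}\qquad \cc_2(1,S)=\frac1\pi\log(1+\pi S).
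\]
For $\beta<1$,
\[
\cc_2(\beta,\infty)=-\frac1\pi\log(1-\beta).
\]
\end{theorem}

These are identities for all values of the parameters. They describe exactly how the cost diverges as one approaches the critical case $d=2$, $\beta=1$, $S=\infty$.

\medskip
(e) Theorems \ref{t:three} and \ref{t:plane} are consequences of a formula which holds in every dimension $d\ge2$. Write $\R^d=\R^2\times\R^{d-2}$, where $\R^0$ is a point of unit measure. For $t\in\R^{d-2}$ put
\[
D(t):=\dist\bigl((0,t),\Xi\bigr)^2,\qquad \Lambda_\ell:=[0,\ell)^{d-2}.
\]

\begin{theorem}\label{t:red}
\textup{(i)} For $d\ge2$, $\beta>0$ and $S<\infty$,
\[
\cc_d(\beta,S)=(\beta-1)S+\lim_{\ell\to\infty}\frac1{\pi\ell^{d-2}}\log\E\Bigl[\exp\Bigl(\pi\int_{\Lambda_\ell}D(t)\wedge S\,dt\Bigr)\Bigr].
\]

\textup{(ii)} For $d\ge3$ and $\beta=1$,
\[
\gamma_d=\lim_{\ell\to\infty}\frac1{\pi\ell^{d-2}}\log\E\Bigl[\exp\Bigl(\pi\int_{\Lambda_\ell}D(t)\,dt\Bigr)\Bigr].
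\]
\end{theorem}

The right-hand sides contain no matching problem. They only involve the distance to the nearest point of a single Poisson process, observed along a subspace of codimension two.

\medskip
(f) The exponential law of the masses is essential, and we do not compute the constant $\cc_\infty$ of \cite{HS}, which belongs to unit masses. Since $\C_\infty$ is convex in the masses, Jensen's inequality bounds it by $\cc_d(\beta,\infty)$. For the quadratic cost this gives $\cc_\infty\le\gamma_3$ if $d=3$, $\beta=1$, and $\cc_\infty\le-\frac1\pi\log(1-\beta)$ if $d=2$, $\beta<1$. For $d\ge4$ we do not evaluate the limit in Theorem \ref{t:red}(ii).

\medskip
(g) Exact answers for random assignment are known on the line and in the mean field model. For the latter, the limit $\zeta(2)$ was predicted by M\'ezard and Parisi \cite{MP} and proved by Aldous \cite{Al}. A penalty for unmatched points is a main tool in W\"astlund's work on that model \cite{Wa}. In the plane, the order of growth is due to Ajtai, Koml\'os and Tusn\'ady \cite{AKT}. The leading term $M_n\sim\frac1{2\pi}\log n$ was predicted in \cite{CLPS} and proved by Ambrosio, Stra and Trevisan \cite{AST}; see \cite{GHO} for an almost sharp error bound in the semidiscrete case and \cite{AGGT} for other powers. These planar results rest on linearization, which captures the divergent contribution of large scales. It does not give $\gamma_d$, which is created at the scale of single points. For the fluctuations of the semidiscrete cost around its mean, see \cite{FM}.

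The loss of two dimensions in Theorem \ref{t:red} is an instance of the phenomenon discovered by Parisi and Sourlas \cite{PS}. It has been proved for branched polymers by Brydges and Imbrie \cite{BI}, see also \cite{KW}, and for elliptic equations driven by white noise in \cite{ADG}. Our Lemma \ref{l:DH} is a case of the Duistermaat--Heckman formula \cite{DH}, and we prove it by Moser's deformation argument \cite{Mo}. What seems to be new is that quadratic optimal transport carries this structure exactly.

The law of the cell masses in Section \ref{s:unif} extends the law of uniform spacings. A related Dirichlet law occurs in Dempster's random polytopes \cite{De}. Theorem \ref{t:match}(ii) says that boundary conditions do not matter. Results of this kind are proved in \cite{HGT,HW,Xu}, and we include a short proof of the version that we need.

\subsection{Outline}
Section \ref{s:setup} collects the elementary properties of $\C_S$ and introduces the dual variables, which we call prices.

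Section \ref{s:red} proves Theorems \ref{t:plane} and \ref{t:red}. We change variables from masses to prices. The Jacobian of this change of variables is the volume form of a symplectic structure on the first two coordinates of the points, and the total mass generates their common rotation. For exponential masses, these two coordinates can therefore be integrated out.

In Section \ref{s:three} we solve the one-dimensional problem which remains when $d=3$. The proof of Theorem \ref{t:match} is given in Section \ref{s:match}. It does not use Sections \ref{s:red} and \ref{s:three}.

\section{Set-up and basic concepts}\label{s:setup}

Throughout, $d\ge2$, and exponential variables have mean $1$. We use four standard facts on Poisson processes, all found in \cite{LP}: the Mecke formula, the formula for the derivative of an expectation with respect to the intensity, the Poincar\'e inequality, and the Harris--FKG inequality.

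\subsection{Prices}
Fix distinct points $x_1,\dots,x_n\in\R^d$. For $s\in\R^n$ put
\[
\psi_s(y):=\max_{1\le i\le n}\bigl(s_i-|y-x_i|^2\bigr)_+,\qquad \mathcal E(s):=\int_{\R^d}\psi_s(y)\,dy .
\]
The next lemma is the usual duality for semidiscrete transport; cf.\ \cite{AHA}.

\begin{lemma}\label{l:dual}
Let $S<\infty$, $m\in[0,\infty)^n$ and $\mu=\sum_im_i\delta_{x_i}$. Then
\begin{equation}\label{dual}
\C_S(\mu)=\max\bigl\{m\cdot s-\mathcal E(s):\ s\in(-\infty,S]^n\bigr\},
\end{equation}
and the maximum is attained in $[0,S]^n$. Moreover, $\C_S(\mu)=\C_\infty(\mu)$ for all large $S$.
\end{lemma}

\begin{proof}
We have $c_S(x_i,y)\ge s_i-\psi_s(y)$ and $\psi_s\ge0$, which gives ``$\ge$''. Replacing the $s_i$ by their positive parts does not change $\mathcal E$, so there is a maximizer $s\in[0,S]^n$. The function $\mathcal E$ is $C^1$, and $\partial_i\mathcal E$ is the volume $V_i$ of the cell $\{y:\psi_s(y)=s_i-|y-x_i|^2\}$. Hence $V_i\le m_i$, with equality unless $s_i=S$. Assign to $x_i$ its cell, and an amount $m_i-V_i$ of unused Lebesgue measure. This costs at most $m\cdot s-\mathcal E(s)$.

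The cells cover the ball of radius $\sqrt{s_i}$ around $x_i$, and their total volume is at most $\sum_jm_j$. So for large $S$ no $s_i$ equals $S$, and the above semicoupling has the same cost for $c_S$ and $c_\infty$.
\end{proof}

By \eqref{dual}, $\C_S$ is convex and Lipschitz in $m$, and every maximizer is a subgradient. For almost every $m$ the maximizer is therefore unique and given by
\[
s(x,m):=\nabla_m\C_S\Bigl(\sum_im_i\delta_{x_i}\Bigr)\in[0,S]^n .
\]
We call $s_i(x,m)$ the \emph{price} of the $i$th point.

\subsection{The asymptotic mean transportation cost}

\begin{lemma}\label{l:add}
Let $\mu,\mu'$ be finite measures with finite support.

\textup{(i)} $\C_S(\mu)+\C_S(\mu')\le\C_S(\mu+\mu')$ for all $S\le\infty$.

\textup{(ii)} $\C_S(\mu+\mu')\le\C_S(\mu)+S\mu'(\R^d)$ for $S<\infty$.

\textup{(iii)} Let $S<\infty$, let $(K_j)$ be a partition of $\R^d$ into boxes, possibly unbounded, and let $K$ be the $\sqrt S$-neighborhood of $\bigcup_j\partial K_j$. Then
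$0\le\C_S(\mu)-\sum_j\C_S(1_{K_j}\mu)\le S\mu(K)$.
\end{lemma}

\begin{proof}
For (i), split a semicoupling into two parts. For (ii), serve $\mu'$ by unused Lebesgue measure. For (iii), it suffices by (i) and (ii) to treat the case $\mu(K)=0$. Take semicouplings for the measures $1_{K_j}\mu$ and keep the pairs at distance less than $\sqrt S$. These use disjoint parts of $\leb$. All remaining mass pays $S$ and can be served from anywhere.
\end{proof}

By (i) and stationarity, the limit in \eqref{cdef} exists and equals the supremum over $L$. Exchanging two suprema and using the last assertion of Lemma \ref{l:dual}, we obtain
\begin{equation}\label{supS}
\cc_d(\beta,\infty)=\sup_{S<\infty}\cc_d(\beta,S).
\end{equation}

\section{Dimensional reduction}\label{s:red}

In this section $S$ is finite unless stated otherwise. We write points of $\R^2\times\R^{d-2}$ as $x_i=(z_i,\tau_i)$ and $y=(w,t)$.

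\subsection{An exact integral}
Fix $n\ge1$, points $\tau_1,\dots,\tau_n\in\R^{d-2}$, and a smoothing parameter $T\in(0,1]$. For $a\in\R^n$ put
\[
\phi_T(a):=\int_{\R^{d-2}}T\log\Bigl(1+\sum_ie^{(a_i-|t-\tau_i|^2)/T}\Bigr)dt+\sum_ie^{(a_i-S)/T}.
\]
This function and each of its derivatives are $O(\sum_ie^{a_i/T})$. Moreover, $\partial_i\phi_T>0$ and $0<\nabla^2\phi_T\le T^{-1}\operatorname{diag}(\partial_i\phi_T)$. For $z\in(\R^2)^n$ and $u\in\R^n$ define
\[
\mathcal E_T(z,u):=\int_{\R^2}\phi_T\bigl((u_i+2z_i\cdot w-|w|^2)_{i\le n}\bigr)\,dw,\qquad
B:=\nabla_u^2\mathcal E_T,\qquad H:=\sum_i\partial_{u_i}\mathcal E_T .
\]
In the variables $s_i=u_i+|z_i|^2$ this reads
\begin{equation}\label{ET}
\mathcal E_T=\int_{\R^d}T\log\Bigl(1+\sum_ie^{(s_i-|y-x_i|^2)/T}\Bigr)dy+\pi T\sum_ie^{(s_i-S)/T}.
\end{equation}
Thus $\mathcal E_T$ is a smooth version of $\mathcal E$ together with the constraint $s_i\le S$. We also have
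\begin{equation}\label{bounds}
0<B\le T^{-1}H\cdot I,\qquad \partial_{u_i}\mathcal E_T\ge\pi e^{(u_i+|z_i|^2-S)/T}.
\end{equation}

\begin{lemma}\label{l:DH}
For every $u\in\R^n$,
\[
\int_{(\R^2)^n}\det B(z,u)\,e^{-H(z,u)}\,dz=\pi^ne^{-\pi\phi_T(u)}.
\]
\end{lemma}

\begin{proof}
We suppress $u$. For $\alpha=1,2$ let $z^\alpha\in\R^n$ be the vector of the $\alpha$th coordinates of $z_1,\dots,z_n$.

(a) We first record three identities. Since $\partial B_{ij}/\partial z^\alpha_k=\int2w^\alpha\,\partial_{ijk}\phi_T\,dw$,
\begin{equation}\label{sym}
\partial B_{ij}/\partial z_k^\alpha\ \text{ is symmetric in }i,j,k.
\end{equation}
Next, the $w^\alpha$-derivative of the integrand of $\partial_{u_j}\mathcal E_T$ has integral zero. That is, $\int\sum_i(2z_i^\alpha-2w^\alpha)\,\partial_{ij}\phi_T\,dw=0$, or equivalently
\begin{equation}\label{moment}
\nabla_{z^\alpha}H=2Bz^\alpha .
\end{equation}
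Finally, polar coordinates give
\begin{equation}\label{H0}
H(0)=\pi\int_0^\infty\sum_i\partial_i\phi_T(u_1-r,\dots,u_n-r)\,dr=\pi\phi_T(u).
\end{equation}

(b) Put $\dot B:=B-I$ and $\dot H:=H-H(0)-|z|^2$. For $r\in[0,1]$ let
\[
B_r:=I+r\dot B,\qquad H_r:=|z|^2+r\dot H,\qquad \rho_r:=\det B_r\,e^{-H_r}.
\]
The pairs $(B_r,H_r)$ and $(\dot B,\dot H)$ again satisfy \eqref{sym} and \eqref{moment}. Define $K(z):=\int_0^1\theta\,\dot B(\theta z)\,d\theta$. Integrating \eqref{moment} along rays yields $\dot H=2\sum_\alpha z^\alpha\cdot Kz^\alpha$. By \eqref{sym},
\[
\sum_\alpha\frac{\partial(Kz^\alpha)_i}{\partial z_j^\alpha}=2K_{ij}+z\cdot\nabla K_{ij}=\int_0^1\frac d{d\theta}\bigl(\theta^2\dot B_{ij}(\theta z)\bigr)d\theta=\dot B_{ij}.
\]
Also by \eqref{sym}, $B_r$ is a Jacobian matrix with respect to $z^\alpha$, for each $\alpha$. Hence the rows of the symmetric matrix $\cof B_r$ are divergence free in $z^\alpha$ (Piola's identity). Using $\nabla_{z^\alpha}H_r=2B_rz^\alpha$, we conclude that
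\begin{equation}\label{div}
\sum_\alpha\dv_{z^\alpha}\bigl(e^{-H_r}(\cof B_r)Kz^\alpha\bigr)
=e^{-H_r}\bigl(\tr((\cof B_r)\dot B)-\dot H\det B_r\bigr)=\partial_r\rho_r .
\end{equation}

(c) The matrices $B$ and $K$ are $O(e^{|z|^2/T})$, while $H\ge c\,e^{|z|^2/(nT)}$ by \eqref{bounds}. So the flux of the vector field in \eqref{div} through large spheres tends to zero, uniformly for $r$ bounded away from $0$. Therefore $\int\rho_r\,dz$ is constant on $(0,1]$. For $r\le\frac12$, \eqref{bounds} gives
\[
\rho_r\le(1+rH/T)^ne^{-rH}\,e^{H(0)}e^{-|z|^2/2}\le Ce^{-|z|^2/2}.
\]
By dominated convergence, $\int\rho_1\,dz=\int\rho_0\,dz=\pi^n$. Together with \eqref{H0}, this is the claim.
\end{proof}

\begin{remark}
Identity \eqref{sym} says that the form $\sum_{i,j}B_{ij}\,dz_i^1\wedge dz_j^2$ is closed. Identity \eqref{moment} says that $H$, up to a constant factor, is the Hamiltonian of the common rotation of $z_1,\dots,z_n$. The only fixed point of this rotation is $z=0$.
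\end{remark}

\subsection{The law of the prices}
For $\tau_1,\dots,\tau_n\in\R^{d-2}$ and $u\in\R^n$ put
\[
\phi(\tau,u):=\int_{\R^{d-2}}\max_i\bigl(u_i-|t-\tau_i|^2\bigr)_+\,dt .
\]

\begin{proposition}\label{p:law}
Fix $\tau_1,\dots,\tau_n$, write $x_i=(z_i,\tau_i)$, and let $m_1,\dots,m_n$ be independent and exponential. For every Borel function $G:\R^n\to[0,\infty)$,
\[
\int_{(\R^2)^n}\E\Bigl[G\bigl((s_i(x,m)-|z_i|^2)_{i\le n}\bigr)\Bigr]dz=\pi^n\int_{(-\infty,S]^n}G(u)\,e^{-\pi\phi(\tau,u)}\,du .
\]
\end{proposition}

\begin{proof}
It suffices to treat continuous $G$ with compact support. Fix $z$. For $m\in(0,\infty)^n$ the function $s\mapsto m\cdot s-\mathcal E_T$ is strictly concave, and it tends to $-\infty$ at infinity because of the last term in \eqref{ET}. Let $s^T(x,m)$ be its maximizer. It follows that $u\mapsto m=\nabla_u\mathcal E_T(z,u)$ is a diffeomorphism from $\R^n$ onto $(0,\infty)^n$. Its Jacobian is $\det B$, and $\sum_im_i=H$. By this change of variables and Lemma \ref{l:DH},
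\begin{equation}\label{lawT}
\int\E\Bigl[G\bigl((s_i^T-|z_i|^2)_i\bigr)\Bigr]dz=\iint G(u)\det B\,e^{-H}\,du\,dz=\pi^n\int_{\R^n}G(u)\,e^{-\pi\phi_T(u)}\,du .
\end{equation}

Now let $T\to0$. Then $\phi_T(u)\to\phi(\tau,u)$ if $\max_iu_i<S$, and $\phi_T(u)\to\infty$ if $\max_iu_i>S$. So the right-hand side of \eqref{lawT} has the desired limit.

By \eqref{bounds}, $s_i^T\le S+Tm_i$. Comparison with $s=0$ shows that $m\cdot s^T$ is bounded below. Hence $s^T$ stays bounded, and its limit points lie in $(-\infty,S]^n$. By \eqref{ET}, $\mathcal E_T\ge\mathcal E$ everywhere and $\mathcal E_T\to\mathcal E$ on $(-\infty,S]^n$. Thus every limit point is a maximizer in \eqref{dual}, and $s^T\to s(x,m)$ for almost all $(z,m)$. Finally, the integrand on the left of \eqref{lawT} vanishes unless $|z_i|^2\le C+m_i$ for all $i$, where $C$ depends only on $G$ and $S$. Dominated convergence completes the proof.
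\end{proof}

\subsection{The cost of a slab}
Fix $\ell$ and write $\Lambda=\Lambda_\ell$. By Lemma \ref{l:add}, the cost per unit area
\[
e_\ell(\beta):=\lim_{R\to\infty}R^{-2}\,\E\bigl[\C_S(1_{[0,R)^2\times\Lambda}\,\mu_\beta)\bigr]
\]
exists, is Lipschitz in $\beta$, and is at most $\beta S|\Lambda|$. Consider also the partition function
\begin{equation}\label{Z}
Z_\ell(\beta):=1+\sum_{n\ge1}\frac{(\pi\beta)^n}{n!}\int_{\Lambda^n}\int_{[0,S]^n}e^{-\pi\phi(\tau,u)}\,du\,d\tau .
\end{equation}

\begin{proposition}\label{p:slab}
For all $\beta>0$ we have $\pi e_\ell(\beta)=\log Z_\ell(\beta)$.
\end{proposition}

\begin{proof}
For $\delta\in(0,1)$ take a Poisson process with intensity measure
\[
\nu(dx)=\beta e^{-\delta|z|^2}1_\Lambda(\tau)\,dz\,d\tau .
\]
Its number of points $N$ has mean $\pi\beta|\Lambda|/\delta$. Give the points independent exponential masses, call the resulting measure $\mu$, and put $P_\delta:=\delta\sum_{i\le N}s_i(x,m)$.

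(a) Apply Proposition \ref{p:law} with $G(u)=e^{\delta\sum_iu_i}$. This gives
\[
\E[e^{P_\delta}]=e^{-\pi\beta|\Lambda|/\delta}\sum_{n\ge0}\frac{(\pi\beta)^n}{n!}\int_{\Lambda^n}\int_{(-\infty,S]^n}e^{\delta\sum_iu_i}\,e^{-\pi\phi(\tau,u)}\,du\,d\tau .
\]
Indices with $u_i<0$ do not affect $\phi$. Summing over them produces the factor $e^{\pi\beta|\Lambda|/\delta}$, which cancels the prefactor. What remains is \eqref{Z} with the additional weight $e^{\delta\sum_iu_i}$. Hence $\E[e^{P_\delta}]\to Z_\ell(\beta)$ as $\delta\to0$. Since $0\le P_\delta\le\delta SN$, the expectations $\E[e^{2P_\delta}]$ are bounded. It therefore suffices to prove that
\begin{equation}\label{lln}
P_\delta\to\pi e_\ell(\beta)\quad\text{in probability.}
\end{equation}

(b) Write $\beta=e^\theta$ and $\chi_\delta(\theta):=\delta\,\E[\C_S(\mu)]$, a smooth function of $\theta$. We claim that
\begin{equation}\label{chi}
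\chi_\delta(\theta)\to\chi(\theta):=\int_{\R^2}e_\ell\bigl(e^{\theta-|z|^2}\bigr)dz=\pi\int_{-\infty}^\theta e_\ell(e^r)\,dr .
\end{equation}
Indeed, cut $\R^d$ into columns over squares of side $R$ in $\R^2$. By Lemma \ref{l:add}(iii), replacing $\C_S(\mu)$ by the sum of the costs of the columns changes $\chi_\delta$ by at most $O(1/R)+o(1)$ as $\delta\to0$. By Lemma \ref{l:add}(i) and (ii), replacing $e^{-\delta|z|^2}$ by its infimum over each square changes it by $o(1)$. The result is a Riemann sum. Letting $\delta\to0$ and then $R\to\infty$ proves \eqref{chi}. Note that $\chi$ is $C^1$, with $\chi'(\theta)=\pi e_\ell(\beta)$.

(c) If $m$ is exponential and $h$ is Lipschitz, then $\E[h(m)-h(0)]=\E[h'(m)]$. Differentiating in the intensity, and then using this identity and the Mecke formula, we find
\[
\chi_\delta'(\theta)=\delta\int\E\bigl[\C_S(\mu+m\delta_x)-\C_S(\mu)\bigr]\nu(dx)=\E[P_\delta].
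\]

(d) For $\varepsilon>0$ let $\mu^\varepsilon$ be obtained by adding $\varepsilon$ to the mass of every atom of $\mu$. By convexity in the masses,
\[
P_\delta\le P_\delta^\varepsilon:=\frac\delta\varepsilon\bigl(\C_S(\mu^\varepsilon)-\C_S(\mu)\bigr).
\]
The pairs $(x,m)$ in $\mu^\varepsilon$ form a Poisson process with intensity $e^\varepsilon\nu(dx)\,e^{-m}1_{\{m>\varepsilon\}}dm$. This is a part of the process with parameter $\theta+\varepsilon$. Hence
\[
\chi_\delta'(\theta)=\E[P_\delta]\le\E[P_\delta^\varepsilon]\le\frac{\chi_\delta(\theta+\varepsilon)-\chi_\delta(\theta)}\varepsilon .
\]
Since this holds for all $\theta$ and $\varepsilon$, the function $\chi_\delta$ is convex. So \eqref{chi} implies $\chi_\delta'(\theta)\to\chi'(\theta)$. By the Poincar\'e inequality and Lemma \ref{l:add}, the variances of $\C_S(\mu)$ and $\C_S(\mu^\varepsilon)$ are at most $S^2\,\E[(m+\varepsilon)^2]\,\E[N]$. Thus $\operatorname{Var}(P_\delta^\varepsilon)=O(\delta)$ for fixed $\varepsilon$. Altogether,
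\[
\limsup_{\delta\to0}\E\bigl|P_\delta-\chi'(\theta)\bigr|\le2\Bigl(\frac{\chi(\theta+\varepsilon)-\chi(\theta)}\varepsilon-\chi'(\theta)\Bigr).
\]
Letting $\varepsilon\to0$ proves \eqref{lln}.
\end{proof}

\subsection{Passage to the whole space}

\begin{proof}[Proof of Theorem \ref{t:red}]
(i) Let $(z,\tau)$ run through the points of $\Xi$ with $\tau\in\Lambda_\ell$ and $|z|^2\le S$. The pairs $(\tau,S-|z|^2)$ form a Poisson process of intensity $\pi\beta$ on $\Lambda_\ell\times[0,S]$. Consequently,
\[
Z_\ell(\beta)=e^{\pi\beta S\ell^{d-2}}\,\E\Bigl[\exp\Bigl(-\pi\int_{\R^{d-2}}\bigl(S-D_\ell(t)\bigr)_+dt\Bigr)\Bigr],
\]
where $D_\ell$ is defined like $D$, with $\Xi\cap(\R^2\times\Lambda_\ell)$ in place of $\Xi$. For $d=2$ we have $D_\ell=D$ and $e_\ell=\cc_2$, so Proposition \ref{p:slab} is the claim.

Let $d\ge3$. The functions $(S-D_\ell)_+$ and $1_{\Lambda_\ell}\cdot(S-D\wedge S)$ take values in $[0,S]$ and agree outside the $\sqrt S$-neighborhood of $\partial\Lambda_\ell$. So their integrals differ by at most a deterministic $O(\ell^{d-3})$. Cutting the slab into cubes of side $\ell$, Lemma \ref{l:add}(iii) shows that $e_\ell(\beta)/\ell^{d-2}\to\cc_d(\beta,S)$. Now apply Proposition \ref{p:slab}.

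(ii) The variables $D(t)$ are decreasing functions of $\Xi$. By the Harris--FKG inequality, the nonnegative set function $\Lambda\mapsto\log\E[\exp(\pi\int_\Lambda D\wedge S)]$ is superadditive, for every $S\le\infty$. Thus the limits in (i) and (ii) exist and are suprema over $\ell$. Put $\beta=1$ in (i) and take the supremum over $S$. By \eqref{supS} and monotone convergence, the limit in (ii) equals $\cc_d(1,\infty)$. This is $\gamma_d$ by Theorem \ref{t:match}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:plane}]
In the plane, $\mathbb P(D>r)=e^{-\pi\beta r}$. Theorem \ref{t:red}(i) gives
\[
e^{\pi\cc_2(\beta,S)}=e^{-\pi(1-\beta)S}\,\E\bigl[e^{\pi(D\wedge S)}\bigr]=1+\pi\beta\int_0^Se^{-\pi(1-\beta)r}\,dr .
\]
The case $S=\infty$ follows from \eqref{supS}.
\end{proof}

\section{The constant in dimension three}\label{s:three}

Let $d=3$ and $\beta=1$, and dilate $\Xi$ by the factor $\pi^{1/3}$. Then the pairs $(\tau,r)=(\tau,|z|^2)$ form a Poisson process of unit intensity on $\R\times(0,\infty)$. In this section $D(t)$ denotes the minimum of $r+(t-\tau)^2$ over this process. Theorem \ref{t:red}(ii) becomes
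\begin{equation}\label{rate}
\pi^{2/3}\gamma_3=\lim_{\ell\to\infty}\frac1\ell\log W_\ell,\qquad W_\ell:=\E\Bigl[\exp\int_0^\ell D(t)\,dt\Bigr].
\end{equation}

\subsection{Sawtooth paths}
The function $v:=-D'/2$ equals $\tau-t$ as long as the point $(\tau,r)$ is the minimizer. So it is a \emph{sawtooth path}: it falls with slope $-1$ and has isolated upward jumps. Consider such paths on $[0,\ell]$ which start at $v_0$ and have jumps of sizes $j_1,\dots,j_n$ at times $t_1<\dots<t_n$, where $n\ge0$. On these paths define the measure
\[
\mathfrak m_{v_0,\ell}(dv):=e^{-\int_0^\ell v^2}\prod_{i=1}^n2j_i\,dj_i\,dt_i .
\]

\begin{lemma}\label{l:saw}
With the notation $D(t)=D_0-2\int_0^tv$,
\[
W_\ell=\int_0^\infty dD_0\int_\R dv_0\int1_{\{D>v^2\text{ on }[0,\ell]\}}\,e^{-\frac23(D_0^{3/2}+D(\ell)^{3/2})}\,\mathfrak m_{v_0,\ell}(dv).
\]
\end{lemma}

\begin{proof}
Let $(\tau_i,r_i)$, $0\le i\le n$, be the successive minimizers on $[0,\ell]$. Then $\tau_0<\dots<\tau_n$. Let $t_1<\dots<t_n$ be the times at which the minimizer changes, and put $t_0=0$, $t_{n+1}=\ell$, $\tau_{-1}=-\infty$, $\tau_{n+1}=\infty$. By the Mecke formula, the minimizers have the density $\exp(-\int h_+\,d\tau)$, where
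\[
h(\tau):=\max_{0\le t\le\ell}\bigl(D(t)-(t-\tau)^2\bigr).
\]
The function being maximized is concave, with slope $2(\tau-\tau_i)$ on $(t_i,t_{i+1})$. Hence $h(\tau)=D(t_i)-(\tau-t_i)^2$ for $\tau$ between $\tau_{i-1}$ and $\tau_i$. As $h(\tau_i)=r_i>0$, the function $h$ is positive on $[\tau_0,\tau_n]$.

Put $\Phi:=Dv-v^3/3$. For $1\le i\le n$, the integral of $h$ over $[\tau_{i-1},\tau_i]$ is the jump of $\Phi$ at $t_i$. Between the jumps, $\Phi'=-D-v^2$. The integrals of $h_+$ over the two unbounded intervals are $\frac23D(0)^{3/2}+\Phi(0)$ and $\frac23D(\ell)^{3/2}-\Phi(\ell)$. Adding up,
\[
\int h_+\,d\tau=\int_0^\ell(D+v^2)\,dt+\tfrac23\bigl(D(0)^{3/2}+D(\ell)^{3/2}\bigr).
\]
The term $\int_0^\ell D$ cancels against the exponent in $W_\ell$.

It remains to change variables. We have $D(0)=r_0+\tau_0^2$ and $r_i-r_{i-1}=(t_i-\tau_{i-1})^2-(t_i-\tau_i)^2$. So for fixed $\tau_0,\dots,\tau_n$,
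\[
dr_0\cdots dr_n=dD_0\prod_{i=1}^n2(\tau_i-\tau_{i-1})\,dt_i .
\]
Finally, $v_0=\tau_0$ and $j_i=\tau_i-\tau_{i-1}$, and the conditions $r_i>0$ read $D>v^2$.
\end{proof}

\subsection{The principal eigenfunction}\label{s:eigen}
Put $\Theta_\lambda(v):=v^3/3+\lambda v$ and $k_\lambda(a,b):=2(b-a)e^{\Theta_\lambda(a)-\Theta_\lambda(b)}$ for $a<b$. Integrating first over the midpoint of $[a,b]$, we get for real $\lambda$
\[
J(\lambda):=\int_{a<b}k_\lambda(a,b)\,da\,db=2\sqrt\pi\int_0^\infty j^{1/2}e^{-\lambda j-j^3/12}\,dj<\infty .
\]
For $v\in[-\infty,\infty]$ define
\[
F_\lambda(v):=1+\sum_{n\ge1}(-1)^n\int_{v<a_1<b_1<\dots<a_n<b_n}\prod_{i=1}^nk_\lambda(a_i,b_i)\,da_i\,db_i .
\]
The $n$th term is at most $J(\operatorname{Re}\lambda)^n/n!$ in modulus. Hence $F_\lambda(v)$ is jointly continuous, and $\mathcal D(\lambda)=F_\lambda(-\infty)$ is entire. Moreover,
\begin{equation}\label{volt}
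F_\lambda(v)=1-\int_{v<a<b}k_\lambda(a,b)F_\lambda(b)\,da\,db .
\end{equation}

\begin{lemma}\label{l:zero}
The function $\mathcal D$ has a largest real zero $\lambda_*$. The function $F_{\lambda_*}$ increases strictly from $0$ to $1$.
\end{lemma}

\begin{proof}
Suppose that $F_\lambda\ge0$. Then \eqref{volt} and $F_\lambda(\infty)=1$ show that $F_\lambda$ is strictly increasing, hence positive on $\R$. They also give
\[
F_\lambda(1)\ge F_\lambda(1)-F_\lambda(0)\ge F_\lambda(1)\int_0^1\int_1^2k_\lambda(a,b)\,db\,da ,
\]
which is impossible if $\lambda$ is sufficiently negative. On the other hand, $F_\lambda\to1$ uniformly as $\lambda\to\infty$. So the continuous function $\lambda\mapsto\min_{[-\infty,\infty]}F_\lambda$ has a largest zero $\lambda_*$, and it is positive to the right of $\lambda_*$. For $\lambda\ge\lambda_*$ the function $F_\lambda$ is increasing, so that this minimum equals $\mathcal D(\lambda)$.
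\end{proof}

Write $\Theta=\Theta_{\lambda_*}$ and $f:=e^{-\Theta}F_{\lambda_*}$. Since $F_{\lambda_*}(-\infty)=0$, equation \eqref{volt} becomes
\begin{equation}\label{fg}
f(b)=\int_{-\infty}^be^{\Theta(a)-\Theta(b)}g(a)\,da,\qquad\text{where}\quad g(a):=2\int_a^\infty(b-a)f(b)\,db .
\end{equation}
For some $c>0$ we have
\begin{equation}\label{fbounds}
c\,e^{-\frac23|v|^3}\le f(v)\le e^{-\Theta(v)}\qquad\text{for all }v\in\R .
\end{equation}
Indeed, for $v\ge0$ the lower bound follows from $F_{\lambda_*}(v)\ge F_{\lambda_*}(0)>0$. For $v\le0$, since $g$ is decreasing, \eqref{fg} gives $f(v)\ge g(0)\int_{v-1}^ve^{\Theta(a)-\Theta(v)}da\ge c\,e^{-Cv^2}$.

By \eqref{fg}, the following rules define a random sawtooth path. From height $b$, it falls to a height $a<b$ chosen with density $e^{\Theta(a)-\Theta(b)}g(a)/f(b)$. From there it jumps to a height $b'>a$ chosen with density $2(b'-a)f(b')/g(a)$. Then the procedure is repeated. Note that $\Theta(b)-\Theta(a)$ is the time integral of $v^2+\lambda_*$ along the fall. Note also that a fall from $b$ reaches a given level $v<b$ with probability $e^{\Theta(v)-\Theta(b)}f(v)/f(b)$. The factors $f$ and $g$ therefore telescope. On the event that the path started at $v_0$ is defined up to time $\ell$, its restriction to $[0,\ell]$ has the law
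\begin{equation}\label{doob}
e^{-\lambda_*\ell}\,\frac{f(v(\ell))}{f(v_0)}\,\mathfrak m_{v_0,\ell}(dv).
\end{equation}

An \emph{excursion} is a sawtooth path which starts at $0$ and ends when a later fall first reaches $0$. Let $R$ be its duration, and let its jumps lead from $a_{i-1}$ to $b_i$ for $1\le i\le n$. On excursions define the measure
\[
\mathfrak n:=e^{-\int_0^Rv^2}\prod_{i=1}^n2(b_i-a_{i-1})\,da_{i-1}\,db_i .
\]

\begin{lemma}\label{l:exc}
The measure $\mathfrak n$ is invariant under $v\mapsto-v(R-\cdot)$, and $\int e^{-\lambda_*R}\,d\mathfrak n=1$.
\end{lemma}

\begin{proof}
The reflection maps $(a_0,b_1,\dots,a_{n-1},b_n)$ to $(-b_n,-a_{n-1},\dots,-b_1,-a_0)$ and preserves the weight.

By the same telescoping as in \eqref{doob}, $\int e^{-\lambda_*R}d\mathfrak n$ is the probability that the random path started at $0$ completes an excursion. Since $\Theta$ is odd, \eqref{fg} shows that a fall transforms the density $f(b)g(-b)$ into $g(a)f(-a)$, and that a jump transforms the latter back into the former. By the upper bound in \eqref{fbounds}, $\int f(b)g(-b)\,db\le J(\lambda_*)<\infty$. So the heights after the jumps form a Markov chain with an invariant probability measure and an everywhere positive transition density. Such a chain is ergodic. Thus, from almost every height, some fall almost surely passes through $0$. As the height after the first jump has a density, the same holds for the path started at $0$.
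\end{proof}

\subsection{The growth rate}

\begin{proof}[Proof of Theorem \ref{t:three}]
By \eqref{rate} and Lemma \ref{l:zero}, we have to show that $\lim_\ell\frac1\ell\log W_\ell=\lambda_*$.

\emph{Upper bound.} In Lemma \ref{l:saw} we have $D(\ell)>v(\ell)^2$. Hence $e^{-\frac23D(\ell)^{3/2}}\le Cf(v(\ell))$ by \eqref{fbounds}. The measure \eqref{doob} has mass at most $1$. Therefore
\[
W_\ell\le Ce^{\lambda_*\ell}\int_\R f(v_0)\int_{v_0^2}^\infty e^{-\frac23D_0^{3/2}}\,dD_0\,dv_0 ,
\]
and the integral is finite by \eqref{fbounds}.

\emph{Lower bound.} Let $\lambda<\lambda_*$. It suffices to show that $\int_0^\infty e^{-\lambda\ell}W_\ell\,d\ell=\infty$. Call an excursion \emph{short} if $R\le K$ and $\sup|v|\le K$. By Lemma \ref{l:exc} we can fix $K\ge1$ such that
\[
\theta:=\int_{\text{short}}e^{-\lambda R}\,d\mathfrak n>1 .
\]
Choose $p\in\mathbb N$ with $\theta^p>2$. Along a short excursion $D$ varies by at most $2K^2$. The total increment $-2\int_0^Rv$ has a symmetric distribution under $e^{-\lambda R}\mathfrak n$, restricted to short excursions, again by Lemma \ref{l:exc}.

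Insert Lemma \ref{l:saw} into $\int e^{-\lambda\ell}W_\ell\,d\ell$ and use the initial and final heights of the falls as coordinates. We keep only the following paths. They start at $v_0\in(0,1)$ and fall to $0$. Then they run through $k\ge1$ blocks, each consisting of $p$ short excursions. Finally they fall to a height in $(-1,0)$. In addition, the increment of $D$ over each block is required to be nonpositive if the sum of the increments over the previous blocks is positive, and nonnegative otherwise.

The weight of these paths factorizes over the excursions, and by symmetry each block contributes at least $\theta^p/2$. Throughout the path, $|D-D_0|\le4K^2p+1$. We restrict $D_0$ to $(A,A+1)$, where $A=4K^2p+K^2+1$. Then $D>v^2$ everywhere, and $D_0$ and $D(\ell)$ are bounded independently of $k$. Hence
\[
\int_0^\infty e^{-\lambda\ell}W_\ell\,d\ell\ge c\sum_{k\ge1}(\theta^p/2)^k=\infty .\qedhere
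\]
\end{proof}

\begin{remark}\label{r:num}
Here is a convenient way to evaluate $\lambda_*$. By \eqref{fg}, $f'=g-(v^2+\lambda_*)f$ and $g''=2f$. For the moments $I_k:=\int_0^\infty v^kf(v)\,dv$ this gives $f(0)=\lambda_*I_0$ and
\[
I_{k-1}=\frac{\lambda_*}k\,I_k+\frac{k+3}{(k+1)(k+2)}\,I_{k+2}\qquad(k\ge1).
\]
The expression $2f(v)f(-v)+g(v)g'(-v)+g'(v)g(-v)$ is constant and vanishes at infinity. At $v=0$ this yields $I_1/I_0=\lambda_*^2/4$. Running the recursion downward from large $k$ and solving the last equation gives $\lambda_*\approx1.42112$. We have not certified these digits, and no proof depends on them.
\end{remark}

\section{Matchings of finitely many points}\label{s:match}

This section proves Theorem \ref{t:match}.

\subsection{Random samples and uniform weights}\label{s:unif}
The basic identity holds for arbitrary costs. Let $\rho$ be a probability measure on a measurable space, and let $c_1,\dots,c_n$ be bounded measurable functions on it. For a probability vector $m$, let
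\[
\mathsf T(m):=\inf\Bigl\{\sum_i\int c_i\varphi_i\,d\rho:\ \varphi_i\ge0,\ \sum_i\varphi_i=1,\ \int\varphi_i\,d\rho=m_i\Bigr\}
\]
be the cost of transporting $\rho$ to $\sum_im_i\delta_i$.

\begin{proposition}\label{p:unif}
Let $Y_1,Y_2,\dots$ be independent with law $\rho$, and let $U$ be uniformly distributed on the simplex of probability vectors in $\R^n$. Then
\[
\E\Bigl[\min_\sigma\sum_{i=1}^nc_i(Y_{\sigma(i)})\Bigr]=n\,\E[\mathsf T(U)].
\]
\end{proposition}

\begin{proof}
Enlarge the space and add to $(c_1,\dots,c_n)$ an independent uniform vector in $[0,\varepsilon]^n$. This changes both sides by at most $n\varepsilon$. So we may assume that $(c_1,\dots,c_n)$ has a density under $\rho$. For $s\in\R^n$ with $s_n=0$ define the cells
\[
A_i(s):=\bigl\{y:\ c_i(y)-s_i=\min_j\,(c_j(y)-s_j)\bigr\}.
\]
The \emph{tie set} of $s$, which consists of the points lying in more than one cell, is $\rho$-null.

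(a) Consider assignments of finitely many sample points to the indices $1,\dots,n$, with a prescribed number of points for each index. Almost surely, each such problem has a unique cheapest assignment. By linear programming duality, an assignment is cheapest if and only if it has a \emph{certificate}. This is a vector $s$ with $s_n=0$ such that every point lies in the cell of its index.

Suppose that every $i<n$ receives at least one point. Then the certificates form a closed set which is bounded below and stable under coordinatewise minima. Hence there is a least certificate. Given a certificate $s$, draw an arrow from $i$ to $j\ne i$ if some point assigned to $i$ lies in $A_j(s)$. We claim that
\begin{equation}\label{least}
s\text{ is the least certificate}\iff\text{from every $i<n$ a chain of arrows leads to $n$.}
\end{equation}
If $n$ cannot be reached from $i$, we may slightly lower $s$ at $i$ and at all indices reachable from $i$. Conversely, an arrow from $i$ to $j$ forces $s_i'-s_j'\ge s_i-s_j$ for every certificate $s'$. This proves \eqref{least}.

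For a set $\mathcal J$ of $n-1$ sample points, let $s(\mathcal J)$ be the least certificate of its cheapest bijection onto $\{1,\dots,n-1\}$. By \eqref{least}, every point of $\mathcal J$ lies in the tie set of $s(\mathcal J)$. By independence, almost surely no other sample point does.

(b) Let $k\in\mathbb N_0^n$, $|k|=\sum_ik_i$ and $N=n-1+|k|$. We claim that almost surely exactly one set $\mathcal J\subset\{Y_1,\dots,Y_N\}$ of size $n-1$ has the following property: for each $i$, exactly $k_i$ of the remaining points lie in $A_i(s(\mathcal J))$.

Take the cheapest assignment which gives $k_i+1$ points to each $i<n$ and $k_n$ points to $n$. Let $s$ be its least certificate. By \eqref{least} there is a spanning tree of arrows directed toward $n$. For each $i<n$ pick a point which witnesses the arrow of the tree leaving $i$, and let $\mathcal J$ consist of these points. Then $s(\mathcal J)=s$ by \eqref{least}, so $\mathcal J$ has the property.

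Conversely, let $\mathcal J$ have the property. Extend its cheapest bijection by assigning each remaining point to the index of its cell. The extension has the prescribed numbers of points, and by \eqref{least} its least certificate is $s(\mathcal J)$. Hence it is the cheapest assignment, and $s(\mathcal J)=s$. So $\mathcal J$ is the set of sample points in the tie set of $s$. This proves the claim.

(c) Put $\mathcal J_0=\{Y_1,\dots,Y_{n-1}\}$ and $V_i:=\rho(A_i(s(\mathcal J_0)))$. Taking expectations in (b) gives
\[
1=\binom N{n-1}\frac{|k|!}{\prod_ik_i!}\,\E\Bigl[\prod_iV_i^{k_i}\Bigr],\qquad\text{that is,}\qquad
\E\Bigl[\prod_iV_i^{k_i}\Bigr]=\frac{(n-1)!\,\prod_ik_i!}{(n-1+|k|)!}.
\]
These are the moments of $U$. So $V$ and $U$ have the same law.

(d) Suppose that $Y_n\in A_i(s(\mathcal J_0))$. Assign $Y_n$ to $i$. If $i<n$, take a simple chain of arrows from $i$ to $n$, and pass each point of $\mathcal J_0$ along this chain on to the next index. The resulting bijection has the certificate $s(\mathcal J_0)$, so it is the cheapest one. Given $\mathcal J_0$, the expected cost paid for $Y_n$ is therefore $\sum_i\int_{A_i(s(\mathcal J_0))}c_i\,d\rho$. This equals $\mathsf T(V)$, because the partition into cells minimizes $\sum_i(c_i-s_i)\varphi_i$ pointwise. By exchangeability, all $n$ points have the same expected cost.
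\end{proof}

\begin{proof}[Proof of Theorem \ref{t:match}(i)]
First let $S<\infty$. Let $\rho$ be uniform on the centered ball of volume $n$, where $n>k$ is so large that this ball contains the $\sqrt S$-neighborhood of $\mathbf x$. Put $c_i=c_S(x_i,\cdot)$ for $i\le k$ and $c_i=0$ for $k<i\le n$. Proposition \ref{p:unif} then reads
\[
\E\bigl[\M_S(\mathbf x;\{Y_1,\dots,Y_n\})\bigr]=\E\Bigl[\C_S\Bigl(\sum_{i\le k}nU_i\,\delta_{x_i}\Bigr)\Bigr].
\]
On the left, $\M_S$ is a bounded function of the sample points within distance $\sqrt S$ of $\mathbf x$. These converge in total variation to a Poisson process of unit intensity. On the right, $\C_S$ is Lipschitz in the masses, and $(nU_i)_{i\le k}$ converges in law to $(m_i)_{i\le k}$, with bounded second moments. This proves the claim for $S<\infty$. The case $S=\infty$ follows by monotone convergence, since $\M_S=\M_\infty$ and $\C_S=\C_\infty$ for all large $S$.
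\end{proof}

\subsection{Boundary conditions}
Let $d\ge3$, $\mu:=\mu_1$ and $\cc:=\cc_d(1,\infty)$. For $L\in\mathbb N$ write $Q=Q_L$ and $\kappa:=\mu(Q)/L^d$. Let $\mathcal W$ be the quadratic Wasserstein distance between measures of equal mass. We use the Hilbertian seminorm
\[
\|h\|_Q:=\sup\Bigl\{\int_Qh\zeta:\ \int_Q\zeta=0,\ \int_Q|\nabla\zeta|^2\le1\Bigr\},
\]
which vanishes on constants. By Peyre's inequality \cite{Pe}, every density $\varrho\ge0$ on $Q$ with mean value $\kappa>0$ satisfies
\begin{equation}\label{peyre}
\mathcal W^2(\varrho,\kappa1_Q)\le4\kappa^{-1}\|\varrho\|_Q^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:match}(ii)]
(a) Let $N$ be the number of atoms of $\mu$ in $Q$. Given $N$, the mass $\mu(Q)$ has mean $N$ and is independent of the normalized masses, which are uniform on the simplex. By Proposition \ref{p:unif}, scaling and \eqref{gamma},
\begin{equation}\label{cube}
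\E\bigl[\mathcal W^2(1_Q\mu,\kappa1_Q)\bigr]=L^2\,\E[M_N]=(\gamma_d+o(1))L^d .
\end{equation}
Multiplying an optimal coupling by $1\wedge\kappa^{-1}$ and using Lemma \ref{l:add}(ii), we get
\[
\C_S(1_Q\mu)\le\mathcal W^2(1_Q\mu,\kappa1_Q)+S\bigl(\mu(Q)-L^d\bigr)_+ .
\]
The last term has mean $O(L^{d/2})$. By \eqref{supS}, $\cc\le\gamma_d<\infty$.

(b) For the converse we need a stationary coupling of $\leb$ and $\mu$ with mean cost at most $\cc$ per unit volume. It is obtained as in \cite[Section 4]{HS}. Let $q_L$ be an optimal semicoupling for $1_Q\mu$, and translate the pair $(\mu,q_L)$ by an independent uniform vector in $-Q$. The laws of these pairs are tight for the vague topology, since the first marginal of $q_L$ is at most $\leb$. Any limit $(\mu,q)$ is stationary, $q$ has first marginal at most $\leb$, and its mean cost per unit volume is at most $\cc$. The uniform bound on the cost prevents loss of mass, so the second marginal is $\mu$. By stationarity both marginals have the same intensity $1$. Hence the first marginal is $\leb$.

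Disintegrate $q=dy\,q_y(dx)$ and put $b(y):=\int(x-y)\,q_y(dx)$. This is a stationary square integrable field. By the mean ergodic theorem, its spatial averages converge in $L^2(\mathbb P)$ to an invariant random vector $\bar b$. Translating the first variable of $q$ by $\bar b$ gives another stationary coupling, whose mean cost is lower by $\E|\bar b|^2$. So we may assume that $\bar b=0$.

(c) Fix $\eta>0$ and $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\int_{Q_1}(1-\chi)\le\eta$. Put $\chi_L=\chi(\cdot/L)$ and $\varrho_1(y):=\int\chi_L(x)\,q_y(dx)$. The measure $\chi_L(x)q$ couples $\varrho_1$ with $\chi_L\mu$, at mean cost at most $\cc L^d$. Its part with $y\notin Q$ consists of pairs at distance at least $cL$, where $c>0$ depends on $\chi$. This part therefore has expected mass $o(L^{d-2})$. We serve it from the uniform distribution on $Q$ instead, at mean cost $o(L^d)$.

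Next, spread the mass of $(1-\chi_L)1_Q\mu$ uniformly within each unit lattice cube. This yields a density $\varrho_2$ and has mean cost at most $d\eta L^d$. Altogether we obtain a density $\varrho=\varrho_1+\varrho_2+\mathrm{const}$ on $Q$ with
\begin{equation}\label{first}
\E\bigl[\mathcal W^2(1_Q\mu,\varrho)\bigr]\le(\cc+d\eta+o(1))L^d .
\end{equation}

(d) Up to a constant, $\varrho$ is the sum of the three functions
\[
\E\varrho_2-(1-\chi_L),\qquad \varrho_2-\E\varrho_2,\qquad \varrho_1-\chi_L .
\]
The first is $O(1/L)$ and has mean zero on each unit cube. So its squared seminorm is $O(L^{d-2})$.

The second takes independent centered values on the unit cubes, with total variance $2\int_Q(1-\chi_L)^2\le2\eta L^d$. Since $d\ge3$, the Sobolev--Poincar\'e inequality bounds the seminorm of the indicator of a unit cube by a constant depending only on $d$. Hence $\E\|\varrho_2-\E\varrho_2\|_Q^2\le C\eta L^d$.

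For the third, put $h_L(y):=L\,(\varrho_1-\chi_L)(Ly)$. Then $\|\varrho_1-\chi_L\|_Q^2=L^d\|h_L\|_{Q_1}^2$. By Taylor's formula,
\[
\bigl|h_L(y)-\nabla\chi(y)\cdot b(Ly)\bigr|\le C_\chi\int|x-Ly|\wedge\frac{|x-Ly|^2}L\;q_{Ly}(dx).
\]
The right-hand side tends to $0$ in $L^2(\mathbb P)$, by stationarity and dominated convergence. The functions $\nabla\chi\cdot b(L\,\cdot)$ are bounded in $L^2(\mathbb P\otimes\leb)$. Since $\bar b=0$, their integral against any fixed smooth function tends to $0$ in $L^2(\mathbb P)$. Expanding in the Neumann eigenfunctions of $Q_1$, whose eigenvalues tend to infinity, we obtain $\E\|h_L\|_{Q_1}^2\to0$.

Thus $\E\|\varrho\|_Q^2\le(C\eta+o(1))L^d$, where $C$ depends only on $d$. On the event $\{\kappa\ge\frac12\}$ we apply \eqref{peyre}. The complementary event has probability $O(L^{-d})$, and on it $\mathcal W^2(\varrho,\kappa1_Q)\le dL^{d+2}$. Its contribution is $O(L^2)=o(L^d)$. Now \eqref{cube}, \eqref{first} and the triangle inequality give
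\[
\gamma_d^{1/2}\le(\cc+d\eta)^{1/2}+C\eta^{1/2}.
\]
Letting $\eta\to0$ proves $\gamma_d\le\cc$.
\end{proof}

\end{document}
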